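\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How much can a fraud-proof streaming platform favor popular artists?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent royalty reforms in music streaming aim both to shift revenue to popular artists and to stop fraud. We determine how far these aims are compatible. We consider all rules that pay out a fixed share $1-c$ of the fees, pay nothing to unstreamed artists, and let no coalition of artists profit from fake subscriptions. Suppose that almost every user's listening is more concentrated on a common set of stars than under a Pareto law with index $a>1$. Asymptotically, and in the worst case over such platforms, the largest share of royalties that a rule can guarantee to artists with above-average audiences is exactly
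\[
\min\left\{1,\ \frac{c}{1-c}\cdot\frac{(2-a)_+}{a-1}\right\}.
\]
An explicit rule that selects from the core attains this share. For $c>0$, we also construct fraud-proof, core-selecting versions of Spotify's eligibility threshold, and we find the exact exponent governing how gradually such a threshold must be phased in. If bribing users must be unprofitable too, both results hold with $c/(2-c)$ in place of $c$.
\end{abstract}

\newpage

\section{Introduction}

Music streaming platforms keep roughly $30\%$ of their revenue and pass the rest on to right holders. For most of their history, they divided that amount in proportion to streams. This changed with two reforms announced in 2023. Spotify decided to stop paying for tracks with fewer than 1000 yearly streams, and Deezer doubled the weight of artists who reach a certain audience. Under both systems, the value of a stream depends on the popularity of the artist across the platform. Both reforms were also presented as measures against fraud.

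These two purposes conflict. If popularity raises the value of a stream, then a fake subscriber earns money in two ways: through its own streams, and by raising the value of genuine ones. What deters the fraudster is the platform's commission, which is lost on every fake subscription. The commission therefore leaves some room to favor popular artists, and the question is how much.

The literature on revenue sharing in streaming has not answered this question. Much of it compares the \textit{pro-rata} and \textit{user-centric} methods (e.g., Alaei et al., 2022; Berganti\~{n}os and Moreno-Ternero, 2025a). Berganti\~{n}os and Moreno-Ternero (2025b), our starting point, characterize the much larger family of \textit{decomposable} indices and confront it with the two reforms. They observe that Spotify's threshold lies outside the family, because it is not additive across users, and that it can drive away small artists together with their fans. Ghosh et al. (2025) formalize fraud-proofness and show that it holds whenever each user's fee is divided independently of the other users. Neither approach covers methods that respond to platform-wide popularity.

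We optimize over all fraud-proof rules that pay nothing to unstreamed artists, without assuming additivity, symmetry or any functional form. We measure the concentration of listening by a Pareto index $a$, and we ask what share of the royalties can be guaranteed to popular artists, in the worst case, on large platforms with that concentration. With a commission $c>0$, there are three regimes. The whole amount can be guaranteed if and only if $a\leq 1+c$. For $1+c<a<2$, the best guarantee is $\frac{c}{1-c}\cdot\frac{2-a}{a-1}$. For $a\geq 2$, no positive share can be guaranteed, however large the commission. The same method shows that an eligibility threshold can be made fraud-proof and free of the exit problem mentioned above, and it gives the exact exponent of the range of audiences over which the threshold has to be phased in.

Section 2 presents the model, the rules and the axioms. Section 3 states the results. Section 4 relates them to earlier work, and Section 5 applies them to the two reforms. Section 6 concludes. The proofs are in the Appendix.

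\section{Streaming problems}

\subsection{Preliminaries}

We use the model of Berganti\~{n}os and Moreno-Ternero (2025a). A \textbf{streaming problem} is a triple $P=(N,M,t)$. Here $N$ and $M$ are finite sets of artists and users, drawn from countably infinite pools, and $t_{ij}\in\{0,1,2,\dots\}$ is the number of times user $j$ streamed artist $i$. Every user streams something. User $j$ is a \textit{fan} of $i$ if $t_{ij}>0$. We write $m=|M|$, and we let $n$ be the number of artists with at least one fan. The share of $j$'s streams that goes to $i$ is
\[
x_{ij}=\frac{t_{ij}}{\sum_{k\in N}t_{kj}}.
\]
We denote by $P^{-j}$ the problem obtained by deleting user $j$. We write $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the $\ell_1$ norm.

The platform keeps a \textbf{commission} $c\in[0,1)$. We choose units so that each user contributes 1 to the royalties. A subscription then costs $1+\eps$, where
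\[
\eps=\frac{c}{1-c}.
\]

\subsection{Indices}

An index assigns a nonnegative importance to each artist, and royalties are divided in proportion to it. We work directly with the resulting rewards. A \textbf{rule} $R$ assigns to each problem a vector $R(P)\in\mathbb{R}_+^N$ whose coordinates add up to $m$. In particular, $R(P)=0$ if there are no users. For $S\subset N$, let $R_S=\sum_{i\in S}R_i$.

The \textbf{user-centric} rule is
\[
U_i(P)=\sum_{j\in M}x_{ij}.
\]
We also call $U_i$ the \textbf{audience} of artist $i$. It counts each user by the fraction of her listening that goes to $i$. The average audience of a streamed artist is $m/n$.

The next rules let popularity affect how each fee is divided. Let $0\leq\beta<1/2$. A \textit{boost of elasticity at most} $\beta$ is a nondecreasing function $b:(0,\infty)\rightarrow(0,\infty)$ such that $b(r)/r^{\beta}$ is nonincreasing. The \textbf{boost rule} $R^b$ pays nothing to unstreamed artists, and pays the others the positive amounts $r_i$ that solve
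\begin{equation}
r_i=\sum_{j\in M}p_{ij},\qquad p_{ij}=\frac{x_{ij}\,b(r_i)}{Z_j},\qquad Z_j=\sum_{k}x_{kj}\,b(r_k).
\label{boost}
\end{equation}
Thus each user's contribution is divided in proportion to her boosted streams, and an artist's boost depends on that artist's total reward. Proposition \ref{prop} shows that the solution exists and is unique. The choice $b(r)=r^{\beta}$ gives the \textbf{power rule} $R^{\beta}$. Note that $R^0=U$.

\begin{example}
If all users have the same profile, then $R^{\beta}$ pays in proportion to streams raised to the power $1/(1-\beta)$. Suppose that each of ten users streams artist 1 nine times and artist 2 once. Then $U=(9,1)$, whereas $R^{3/13}\approx(9.46,\,0.54)$.
\end{example}

\subsection{Axioms}

We begin with a minimal requirement.

\medskip
\textbf{Null artists.} For each $P$ and each artist $i$ without fans, $R_i(P)=0$.
\medskip

A stronger one is that no group of artists gains by leaving with the users who listen only to them. This is the core requirement of Berganti\~{n}os and Moreno-Ternero (2025a). It holds whenever each user's contribution is divided among the artists she streams.

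\medskip
\textbf{Stability.} For each $P$ and each $S\subset N$,
\[
R_S(P)\geq\left|\left\{j\in M:t_{ij}=0\text{ for all }i\notin S\right\}\right|.
\]

The next two axioms are due to Ghosh et al. (2025). They say that no group of artists can gain more than the price of a subscription by creating a user, or by changing what an existing user streams.

\medskip
\textbf{Fraud-proofness.} For each $P$, each $j\in M$ and each $S\subset N$,
\[
R_S(P)-R_S(P^{-j})\leq 1+\eps.
\]

\textbf{Bribery-proofness.} For each pair $P,P'$ that differ only in the streams of one user, and each $S\subset N$,
\[
R_S(P')-R_S(P)\leq 1+\eps.
\]

As a new user adds 1 to the total, fraud-proofness is equivalent to a bound on the losses that her arrival causes:
\begin{equation}
\sum_{i\in N}\left(R_i(P^{-j})-R_i(P)\right)_+\leq\eps.
\label{loss}
\end{equation}

Finally, we formalize eligibility thresholds. A stable rule cannot deny all payment to small artists, since some users may listen to nobody else. We therefore exempt such users. Let $\tau>0$, $\rho>1$ and $\eta\in(0,1]$. An artist is \textit{minor} if $U_i\leq\tau$, and \textit{established} if $U_i\geq\rho\tau$. A user is \textit{mainstream} if at least a share $\eta$ of her streams goes to established artists.

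\medskip
\textbf{$(\tau,\rho,\eta)$-threshold.} For each $P$, the total reward of the minor artists is at most the number of users who are not mainstream.
\medskip

Audiences between $\tau$ and $\rho\tau$ form a phase-in range. The smaller $\rho$ and $\eta$ are, the more demanding the axiom is.

\section{Results}

We first record the properties of boost rules that our constructions need.

\begin{proposition}
\label{prop}
Let $b$ be a boost of elasticity at most $\beta<1/2$. Then $R^b$ is well defined and stable. Moreover, for each $P$ and each $j\in M$,
\[
\sum_{i\in N}\left(R^b_i(P^{-j})-R^b_i(P)\right)_+\leq\frac{\beta}{1-2\beta}.
\]
In particular, $R^b$ is fraud-proof if $\beta\leq c/(1+c)$.
\end{proposition}

Our main result concerns arbitrary rules. To state it, we need a measure of how concentrated listening is. If audiences follow a Pareto law with index $a>1$, then the top fraction $q$ of artists attracts a share $q^{1-1/a}$ of all listening. Accordingly, we call a sequence of problems \textbf{$a$-concentrated} if one can choose, in each problem, a nonempty set $S$ of artists and a number $\eta\in(0,1]$ so that, along the sequence,
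\begin{enumerate}
\item the fraction of users $j$ with $\sum_{i\in S}x_{ij}\geq\eta$ tends to 1, and
\item $\eta\,/\,(|S|/n)^{1-1/a}$ tends to infinity.
\end{enumerate}
The second condition forces $n\rightarrow\infty$. A smaller $a$ means more concentration.

For $s\geq 1$, the \textbf{guarantee} of a rule is
\[
G_s(R,a)=\inf\ \liminf\ \frac{1}{m}\sum_{i:\,U_i>sm/n}R_i(P),
\]
where the infimum is over $a$-concentrated sequences and the limit is taken along the sequence. This is the share of royalties that the rule secures for artists with more than $s$ times the average audience. With $s=100$, for instance, those artists all belong to the top $1\%$.

\begin{theorem}
\label{main}
Let $c\in[0,1)$ and $a>1$, and put
\[
\theta=\min\left\{1,\ \frac{c}{1-c}\cdot\frac{(2-a)_+}{a-1}\right\}.
\]

$(a)$ There is a stable and fraud-proof rule $R$ with $G_s(R,a)\geq\theta$ for every $s\geq1$. For $a<2$, one such rule is $\theta R^{1-1/a}+(1-\theta)U$.

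$(b)$ Every fraud-proof rule $R$ that satisfies null artists has $G_s(R,a)\leq\theta$ for every $s\geq1$.
\end{theorem}

Hence the optimal guarantee does not depend on $s$, and requiring stability does not lower it. Without a commission, every fraud-proof rule satisfying null artists has guarantee zero. The theorem also shows that the bound in Proposition \ref{prop} is sharp. The proof of $(a)$ gives $G_s(R^{\beta},1/(1-\beta))=1$ for $0<\beta<1/2$. So, if $\beta>c/(1+c)$, then no rule whose rewards stay within a constant factor of those of $R^{\beta}$ is fraud-proof. At the critical value $\beta=c/(1+c)$, and with identical users, rewards are proportional to streams raised to the power $1+c$.

Statement $(b)$ is the difficult part, and its idea is the following. Take $\gamma$ slightly below $\min\{a-1,1\}$. We construct a random platform on which every fraud-proof rule must react to a new user in the same way, on average. Suppose that the rule gives a share $\Phi$ to artists with more than one fan. Then those among them whom the newcomer streams gain at least about $(1+\gamma)\Phi$. The artists who share fans with these lose $\gamma$ times that amount, the artists one step further gain $\gamma^2$ times that amount, and so on. The losses add up to
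\[
(1+\gamma)\Phi\,(\gamma+\gamma^3+\gamma^5+\cdots)=\frac{\gamma}{1-\gamma}\,\Phi,
\]
which cannot exceed $\eps$. The divergence of the series at $\gamma=1$ explains the transition at $a=2$.

We now turn to thresholds.

\begin{theorem}
\label{thr}
Let $c\in(0,1)$ and $\tau>0$.

$(a)$ For each $\eta\in(0,1]$ and each $\lambda>1$, there is a stable and fraud-proof rule that satisfies the $(\tau,\rho,\eta)$-threshold axiom with
\[
\rho=\left(\lambda/\eta\right)^{2+\frac{\lambda}{(\lambda-1)\eps}}.
\]

$(b)$ For each $\kappa<(1+c)/c$ and each sufficiently small $\eta$, no fraud-proof rule satisfies null artists and the $(\tau,\rho,\eta)$-threshold axiom with $\rho\leq\eta^{-\kappa}$.
\end{theorem}

Since $2+1/\eps=(1+c)/c$ and $\lambda$ can be taken large, the infimum of the feasible ratios $\rho$ is
\[
\eta^{-(1+c)/c+o(1)}\qquad\text{as }\eta\rightarrow0.
\]

Our last result gives the cost of deterring bribery as well.

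\begin{theorem}
\label{bribe}
Suppose that rules are required to be both fraud-proof and bribery-proof at commission $c$. Then Theorems \ref{main} and \ref{thr} hold with $c/(2-c)$ in place of $c$, and so with $\eps/2$ in place of $\eps$, in their formulas.
\end{theorem}

For $c=0.3$, the optimal guarantees are as follows.
\[
\begin{tabular}{lccccc}
$a$ & 1.15 & 1.3 & 1.5 & 1.75 & 2\\ \hline
fraud-proof & 1 & 1 & 0.43 & 0.14 & 0\\
fraud-proof and bribery-proof & 1 & 0.5 & 0.21 & 0.07 & 0
\end{tabular}
\]

\section{Connections to the literature}

Berganti\~{n}os and Moreno-Ternero (2025b) show that additivity and null artists characterize the decomposable indices, and Berganti\~{n}os and Moreno-Ternero (2026) study monotonicity within that family. The \textit{aggregate-invariant} members, which include the user-centric and Shapley indices, divide each user's contribution independently of the other users. They are therefore fraud-proof even when $c=0$, and Theorem \ref{main} implies that their guarantee is zero.

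The closest work on manipulation is Ghosh et al. (2025). The idea of using the commission as slack is already present there. Their ScaledUserProp rule takes a larger commission from light users in order to reduce differences in pay per stream. They also prove that no fraud-proof rule keeps those differences within a bounded ratio. They do not study how far a rule can favor popularity. Yu (2026) analyzes a fraud game under pro-rata, and shows that adding Spotify's threshold can increase fake streaming. That is a result about one mechanism, whereas Theorem \ref{thr} ranges over all rules that implement a threshold in our sense.

The equation that defines the power rule is known elsewhere. In information theory, its normalized solution is the Augustin mean of order $1-\beta$ (Augustin, 1978; Nakibo\u{g}lu, 2019), and contraction arguments like the one in Proposition \ref{prop} have been used to compute it (Tsai et al., 2024). Related fixed points describe Lindahl equilibria in participatory budgeting (Fain et al., 2016). Our contribution is to show that rules built from this equation are optimal among all fraud-proof rules.

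The proof of that fact borrows two ideas. Choosing a prior that forces the output to correlate with each data point comes from fingerprinting arguments in privacy (e.g., Dwork et al., 2015). Deleting a vertex of a sparse random graph to obtain a recursion comes from the cavity method (e.g., M\'{e}zard and Parisi, 2001). To our knowledge, the resulting alternating recursion, which holds for arbitrary fraud-proof rules, is new.

\section{The current debate in the music industry}

\subsection{Spotify's threshold}

To avoid the exit of small artists with devoted fans, Berganti\~{n}os and Moreno-Ternero (2025b) suggest applying the threshold to each user's streams separately. Eligibility then no longer depends on platform-wide popularity. Theorem \ref{thr}$(a)$ shows that this dependence can be retained, together with stability and fraud-proofness.

It matters that the threshold refers to audiences. Suppose that minor and established artists were defined by total streams, with $\tau\geq1$ and $\eta\leq1/2$. Take $m$ users and $2m$ artists, where each user streams her own pair of artists once each. From each pair choose an artist with the smaller reward, and add one user who streams every chosen artist $\lceil\rho\tau\rceil$ times. All users are now mainstream. The unchosen artists, who received at least $m/2$, must receive nothing. This violates (\ref{loss}) once $m>2\eps$. With raw streams, therefore, no commission and no phase-in range suffice.

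\subsection{Deezer's boost}

Deezer doubles an artist's weight at a cutoff. Proposition \ref{prop} offers a stable and fraud-proof counterpart, namely the boost rule with
\[
b(r)=\min\left\{2,\ \max\left\{1,(r/\tau)^{c/(1+c)}\right\}\right\}.
\]
With $c=0.3$, the weight rises from 1 to 2 as the artist's reward grows by a factor of $2^{13/3}\approx20$.

Both platforms also rely on caps and on fraud detection. Any such procedure that uses only the streaming matrix, and leaves the total payout unchanged, is part of a rule in our sense. It is thus subject to the same bounds.

\section{Discussion}

We have determined the trade-off between favoring popular artists and deterring fake subscriptions. It depends on the commission and on the concentration of listening, and it is attained by mixing the user-centric rule with a power rule. We take no position on whether favoring popular artists is desirable.

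Three limits of the analysis should be kept in mind. First, the guarantee is asymptotic and worst-case, so a rule may do better on a particular platform. Likewise, Theorem \ref{thr} identifies the optimal exponent, but not the optimal $\rho$ for a given $\eta$. Second, the impossibility results use fraud-proofness against coalitions of any size. Third, we treat artists' identities as fixed, and power rules can reward artists who merge their catalogues. Finding the corresponding trade-off for small coalitions, or for a platform whose distribution of users is known, remains open.

\section{Appendix}

\subsection{Proof of Proposition \protect\ref{prop}}

Give each user a weight $\omega_j\in(0,1]$, and let $F_i(r)=\sum_j\omega_jp_{ij}(r)$, with $p_{ij}$ as in (\ref{boost}). The positive vectors indexed by the streamed artists form a complete metric space under the distance $\max_i|\ln r_i-\ln r_i'|$. If $r$ moves by a distance $\delta$, then each $b(r_i)$ and each $Z_j$ changes by a factor of at most $e^{\beta\delta}$. Hence $F$ is a contraction with constant $2\beta<1$, and it has a unique fixed point. Taking all weights equal to 1 shows that $R^b$ is well defined. It is stable because each user pays only artists she streams.

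The bound on losses is trivial if $m=1$. Otherwise, give one user $j_0$ the weight $\omega\in(0,1]$ and all the others weight 1, and let $r(\omega)$ be the fixed point. Replacing $\omega$ by $\omega'$ changes each $\ln F_i$ by at most $|\ln\omega-\ln\omega'|$. So $r(\omega)$ is locally Lipschitz.

If $i$ has a fan $j\neq j_0$, then $r_i\geq x_{ij}b(r_i)/b(m)\geq x_{ij}(r_i/m)^{\beta}$, so $r_i$ stays bounded away from zero. On these artists, every limit point of $r(\omega)$ as $\omega\rightarrow0$ therefore solves (\ref{boost}) for $P^{-j_0}$. By uniqueness, $r(\omega)$ converges there to $R^b(P^{-j_0})$.

Let dots denote derivatives in $\omega$, and let $g_i$ be the derivative of $\ln b(r_i(\omega))$. These exist almost everywhere, and $r_i|g_i|\leq\beta|\dot r_i|$. Since $\dot p_{ij}=p_{ij}(g_i-\sum_kp_{kj}g_k)$, we have
\begin{equation}
\|\dot p_{\cdot j}\|\leq2\sum_ip_{ij}|g_i|.
\label{pdot}
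\end{equation}
Put $V=\sum_j\omega_j\sum_ip_{ij}|g_i|=\sum_ir_i|g_i|$. From $\dot r=p_{\cdot j_0}+\sum_j\omega_j\dot p_{\cdot j}$ we get $V\leq\beta\|\dot r\|\leq\beta(1+2V)$. That is,
\begin{equation}
V\leq\frac{\beta}{1-2\beta}.
\label{V}
\end{equation}

Consider the vector $\sum_{j\neq j_0}p_{\cdot j}$. Its coordinates have a constant sum, and its derivative has norm at most $2V$. So the negative part of that derivative has norm at most $V$. The vector tends to $R^b(P^{-j_0})$ as $\omega\rightarrow0$, and it is at most $R^b(P)$ at $\omega=1$. Integrating over $\omega$ gives the bound on losses. Finally, $\beta/(1-2\beta)\leq\eps$ is equivalent to $\beta\leq c/(1+c)$. \hfill$\Box$

\subsection{Proof of Theorem \protect\ref{main}}

We start with statement $(a)$. If $a\geq2$, take $R=U$. Let $a<2$ and $\beta=1-1/a$. A new user causes no losses under $U$. By Proposition \ref{prop}, she causes losses of at most $\theta(a-1)/(2-a)\leq\eps$ under $\theta R^{\beta}+(1-\theta)U$. This rule is thus fraud-proof, and it is stable. It remains to show that $G_s(R^{\beta},a)=1$.

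Take a problem in an $a$-concentrated sequence, with its $S$ and $\eta$, and let $r=R^{\beta}(P)$. Fix $C>0$ and put $z=C(m/n)^{\beta}$. Let $M_0$ be the set of users with $Z_j\leq z$ and $\sum_{i\in S}x_{ij}\geq\eta$, and let $X_i=\sum_{j\in M_0}x_{ij}$. By (\ref{boost}), $r_i^{1-\beta}=\sum_jx_{ij}/Z_j\geq X_i/z$, so $r_i^{\beta}\geq(X_i/z)^{a-1}$. By convexity,
\[
z|M_0|\geq\sum_{j\in M_0}Z_j=\sum_iX_ir_i^{\beta}\geq z^{1-a}\sum_{i\in S}X_i^a\geq z^{1-a}|S|^{1-a}\left(\eta|M_0|\right)^a.
\]
Hence $|M_0|\leq|S|(z/\eta)^{1/\beta}$, and
\[
\frac{|M_0|}{m}\leq\left(\frac{C\,(|S|/n)^{\beta}}{\eta}\right)^{1/\beta}\longrightarrow0.
\]
So all but $o(m)$ users have $Z_j>z$. Together, these users pay artist $i$ at most $U_ir_i^{\beta}/z$. By concavity, $\sum_ir_i^{\beta}\leq n(m/n)^{\beta}$. The artists with $U_i\leq sm/n$ therefore receive at most
\[
o(m)+\frac{sm}{nz}\,n\left(\frac mn\right)^{\beta}=o(m)+\frac{sm}{C}.
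\]
As $C$ is arbitrary, statement $(a)$ follows.

\bigskip

Statement $(b)$ rests on the next lemma. An artist is \textit{private} if it has exactly one fan, and \textit{shared} if it has at least two.

\begin{lemma}
\label{hard}
Let $c\in[0,1)$, let $\gamma\in(0,1)$ be rational, and let $\xi>0$. There are positive integers $A$, $C$ and $D_0$ with the following property. For each integer $D\geq D_0$ and each fraud-proof rule $R$ satisfying null artists, there are a problem $P$ with entries in $\{0,1\}$ and a set $S$ of artists such that:
\begin{enumerate}
\item[(i)] each user streams exactly $J=A^2D$ artists, and $n\geq mJ/2>0$;
\item[(ii)] at least a share $D^{-\gamma}/C$ of each user's streams goes to $S$;
\item[(iii)] $|S|\leq CD^{-1-\gamma}mJ$;
\item[(iv)] the private artists outside $S$ receive at least $\left(1-\eps\frac{1-\gamma}{\gamma}-\xi\right)m$.
\end{enumerate}
\end{lemma}

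\noindent\textbf{Proof.} We use two large integers $K$ and $A$, to be chosen in Step 6 independently of $D$ and $R$. Put $L=AD$ and $J=A^2D$. All asymptotic notation in Steps 1--5 refers to $m\rightarrow\infty$ with the other parameters fixed.

\medskip
\noindent\textit{Step 1. Two distributions.} For $d\geq2$, let $u_d=\prod_{k=1}^{d-2}(1-\gamma/k)$. Then $u_2=1$ and $u_d-u_{d+1}=\gamma u_d/(d-1)$. For $2\leq d\leq D$, define
\[
q_d=\frac{u_d-u_{d+1}}{1-u_{D+1}},\qquad h_d=1-\frac{u_{D+1}}{u_d},
\]
and set $q_{D+1}=h_{D+1}=0$. Then $h_d\in[0,1]$, and $q$ is a probability distribution.\footnote{It is a shifted and truncated version of the distribution of Sibuya (1979).} For $2\leq d\leq D+1$ we have $(d-1)h_dq_d=\gamma(u_d-u_{D+1})/(1-u_{D+1})$. Consequently, for $2\leq d\leq D$,
\begin{equation}
h_2q_2=\gamma,\qquad(d-1)h_dq_d-d\,h_{d+1}q_{d+1}=\gamma q_d.
\label{hq}
\end{equation}
Also, $(d-1)q_d-dq_{d+1}$ equals $\gamma q_d$ for $d<D$, and $(D-1)q_D$ for $d=D$. So
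\begin{equation}
q_d-q_{d+1}\geq(1+\gamma)\,q_d/d.
\label{q}
\end{equation}

For $0\leq\ell\leq L$, let $\pi_\ell=1/(H\max\{\ell,D\})$, where $H$ makes the sum equal to 1, and set $\pi_{L+1}=0$. Then $H\geq\ln A$. The sequence $\ell\pi_\ell$ rises from 0 to $1/H$, stays there, and drops to 0 at $L+1$. Thus
\begin{equation}
\sum_{\ell<D}\pi_\ell=\frac1H,\qquad\sum_{\ell=0}^L\left|\ell\pi_\ell-(\ell+1)\pi_{\ell+1}\right|=\frac2H.
\label{pi}
\end{equation}
Let $\mu=\sum_\ell\ell\pi_\ell\leq L$ and $\hat\pi_\ell=(\ell+1)\pi_{\ell+1}/\mu$. From now on, sums over $d$ run from 2 to $D$, and sums over $\ell$ run from 0 to $L$.

\medskip
\noindent\textit{Step 2. A random problem.} Take $m$ such that all the numbers $m\pi_\ell$ and $n_d=m\mu q_d/d$ are integers. Fix a set of $m$ users and a set of $\sum_dn_d+m(J-\mu)$ artists. Let $\Omega$ be the set of problems on them, with entries in $\{0,1\}$, in which
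\begin{itemize}
\item each user streams exactly $J$ artists;
\item exactly $n_d$ artists have $d$ fans, for $2\leq d\leq D$, and the rest are private;
\item exactly $m\pi_\ell$ users stream $\ell$ shared artists, for $0\leq\ell\leq L$.
\end{itemize}
Let $P$ be uniform on $\Omega$. Write $d(i)$ for the number of fans of $i$, and $\ell(j)$ for the number of shared artists that $j$ streams.

Given all these numbers, the graph joining users to shared artists is a uniform simple bipartite graph with prescribed bounded degrees. We use the standard description of its neighborhoods.

\begin{quote}
$(\ast)$ Fix $\ell$ and a radius. The empirical distribution of the neighborhoods of users with $\ell(j)=\ell$ converges in probability to the law of the following random tree, cut at that radius. The root has $\ell$ children. Independently, each artist has $d-1$ children with probability $q_d$, and each other user has $\ell'$ children with probability $\hat\pi_{\ell'}$.
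\end{quote}

To recall why, match the half-edges of the two sides uniformly at random, as in the configuration model (Bollob\'{a}s, 1980). Exploring the neighborhoods of two users produces asymptotically independent copies of the tree, so Chebyshev's inequality gives convergence in probability. With bounded degrees, the graph is simple with probability bounded away from zero, and it is uniform conditionally on being simple. This conditioning preserves convergence in probability.

\medskip
\noindent\textit{Step 3. Rewards along walks.} Deleting all the fans of an artist leaves it with nothing. By fraud-proofness, every reward in $P$ or $P^{-j}$ is thus at most $(1+\eps)D$. For the same reason, the private artists of any one user receive at most $1+\eps$ in total.

All walks below alternate between users and artists they stream, and never immediately retrace an edge. For a user $j$ and $0\leq k<2K$, let
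\[
Y_k(j)=\sum h_{d(i_0)}\cdots h_{d(i_{k-1})}\,R_{i_k}(P),
\]
where the sum is over walks $j,i_0,j_1,i_1,\dots,j_k,i_k$ whose artists are all shared. Let $Y_k^-(j)$ be the same sum, with the same walks and weights, but with $R(P^{-j})$ in place of $R(P)$. For a streamed artist $i$, let $Q_0(i;P)=R_i(P)$ and, for $k\geq1$,
\[
Q_k(i;P)=\sum h_{d(i_1)}\cdots h_{d(i_{k-1})}\,R_{i_k}(P),
\]
where the sum is over walks $i,j_1,i_1,\dots,j_k,i_k$ with $i_1,\dots,i_k$ shared. Empty products equal 1. We define $Q_k(i;P^{-j})$ in the same way, entirely within $P^{-j}$. All these quantities are bounded independently of $m$.

The \textit{type} of a shared artist is its number of fans $d$. The type of a private artist is $[\ell]$ if its fan streams $\ell$ shared artists. Each type has a number of members proportional to $m$. Pass to a subsequence of values of $m$ along which the following expectations converge, and name their limits:
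\begin{itemize}
\item $y_k(\ell)$ and $y_k^-(\ell)$, for the averages of $Y_k$ and $Y_k^-$ over users with $\ell(j)=\ell$;
\item $w_k(\alpha)$, for the average of $Q_k(\cdot\,;P)$ over artists of type $\alpha$;
\item $\Phi$, for the share of royalties paid to shared artists.
\end{itemize}
A user with $\ell(j)=\ell$ has exactly $J-\ell$ private artists. Hence
\begin{equation}
w_0([\ell])\leq\frac{1+\eps}{J-L},\qquad w_k([\ell])=y_{k-1}(\ell)\quad(k\geq1).
\label{priv}
\end{equation}
From the definitions,
\begin{equation}
\Phi=\mu\sum_d\frac{q_d}{d}\,w_0(d),\qquad\sum_\ell\pi_\ell\,y_0(\ell)=\mu\sum_dq_d\,w_0(d).
\label{count0}
\end{equation}
Now let $k\geq1$. A walk that starts at a shared artist $i$ can be extended backwards to a user in $d(i)-1$ ways. A walk counted in $Y_{k-1}(j)$ can be extended backwards to a shared artist in $\ell(j)-1$ ways. Therefore
\begin{align}
\sum_\ell\pi_\ell\,y_k(\ell)&=\mu\sum_d\frac{q_d}{d}\,(d-1)h_d\,w_k(d),\label{count1}\\
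\mu\sum_d\frac{q_d}{d}\,w_k(d)&=\sum_\ell(\ell-1)\pi_\ell\,y_{k-1}(\ell).\label{count2}
\end{align}

Put $\Delta_k(\ell)=y_k(\ell)-y_k^-(\ell)$ and $\Delta_k=\sum_\ell\pi_\ell\Delta_k(\ell)$. Call $j$ \textit{regular} if its neighborhood of radius $4K+4$ is a tree. By $(\ast)$, the expected fraction of irregular users tends to zero. For regular $j$, different walks from $j$ end at different artists. So $Y_k(j)-Y_k^-(j)$ is a combination of the changes $R_i(P)-R_i(P^{-j})$ with coefficients in $[0,1]$, and so is its sum over odd $k$. By fraud-proofness and (\ref{loss}), any such combination lies in $[-\eps,1+\eps]$. Thus
\begin{equation}
|\Delta_k(\ell)|\leq1+\eps,\qquad\Delta_1+\Delta_3+\dots+\Delta_{2K-1}\geq-\eps.
\label{bounds}
\end{equation}

\medskip
\noindent\textit{Step 4. Deleting a user.} We claim that
\begin{equation}
y_k^-(\ell)=\ell B_k,
\label{linear}
\end{equation}
where
\begin{align*}
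B_0&=\sum_dq_{d+1}w_0(d)+q_2\sum_{\ell'}\hat\pi_{\ell'}w_0([\ell']),\\
B_k&=\sum_dh_{d+1}q_{d+1}w_k(d)+h_2q_2\sum_{\ell'}\hat\pi_{\ell'}w_k([\ell'])\qquad(k\geq1).
\end{align*}
The reason is that, once $j$ is deleted, the artists she shared with others are nearly uniform within their types.

Choose $j$ uniformly among the users with $\ell(j)=\ell$, so that $(P,j)$ is uniform over all such pairs. Let $W$ be the set of shared artists she streams in $P$. Let $N_\alpha$ be the number of members of $W$ whose type \textit{in $P^{-j}$} is $\alpha$. Define $f\equiv1$ if $k=0$. If $k\geq1$, define $f(d)=h_{d+1}$ and $f([\ell'])=h_2$. For regular $j$,
\begin{equation}
Y_k^-(j)=\sum_{i\in W}f(\text{type of $i$ in $P^{-j}$})\;Q_k(i;P^{-j}).
\label{split}
\end{equation}

The pair $(P^{-j},W)$ determines $(P,j)$, because the private artists of $j$ are exactly the unstreamed artists of $P^{-j}$. Call a set of streamed artists of $P^{-j}$ \textit{sparse} if no two of its members have a common fan there. If $j$ is regular, then $W$ is sparse.

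When $j$ is reattached to a sparse set, each member of type $d$ acquires $d+1$ fans. Each member of type $[\ell']$ acquires two fans and moves a different user from $\ell'$ to $\ell'+1$ shared artists. Whether the result belongs to $\Omega$ therefore depends only on the numbers $N_\alpha$. It follows that, conditionally on $P^{-j}$, on $(N_\alpha)$ and on $W$ being sparse, $W$ is uniform among the sparse sets with those numbers.

Each type has order $m$ members, and each artist shares fans with boundedly many others. So independent uniform draws, $N_\alpha$ from each type $\alpha$, are distinct and form a sparse set with probability $1-O(1/m)$. The conditional expectation of the right side of (\ref{split}) is thus
\[
\sum_\alpha N_\alpha f(\alpha)\,\overline Q_k(\alpha;P^{-j})+O(1/m),
\]
where $\overline Q_k(\alpha;\cdot)$ denotes the average of $Q_k$ over type $\alpha$ in the indicated problem.

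Next, $\overline Q_k(\alpha;P^{-j})=\overline Q_k(\alpha;P)+O(1/m)$. Indeed, deleting $j$ changes the type, or the weighted walks, of boundedly many artists. Moreover, $\|R(P)-R(P^{-j})\|\leq1+2\eps$, and each artist is the end of boundedly many walks. Since $j$ is regular with probability $1-o(1)$, we obtain
\[
\mathbb{E}\,Y_k^-(j)=\mathbb{E}\sum_\alpha\mathbb{E}[N_\alpha\mid P]\,f(\alpha)\,\overline Q_k(\alpha;P)+o(1).
\]
By $(\ast)$, $\mathbb{E}[N_\alpha\mid P]$ converges in probability to $\ell q_{d+1}$ for $\alpha=d$, and to $\ell q_2\hat\pi_{\ell'}$ for $\alpha=[\ell']$. As everything is bounded, (\ref{linear}) follows.

\medskip
\noindent\textit{Step 5. The recursion.} By (\ref{linear}), $\Delta_k=\sum_\ell\pi_\ell y_k(\ell)-\mu B_k$. For $k=0$, equations (\ref{q}), (\ref{priv}) and (\ref{count0}) give
\begin{equation}
\Delta_0\geq\mu\sum_d(q_d-q_{d+1})w_0(d)-\frac{(1+\eps)L}{J-L}\geq(1+\gamma)\Phi-\frac{1+\eps}{A-1}.
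\label{start}
\end{equation}
For $k\geq1$, we use (\ref{count1}), (\ref{hq}) and (\ref{priv}), and then (\ref{count2}):
\begin{align*}
\Delta_k&=\gamma\mu\sum_d\frac{q_d}{d}\,w_k(d)-\gamma\sum_\ell(\ell+1)\pi_{\ell+1}\,y_{k-1}(\ell)\\
&=\gamma\sum_\ell\left[(\ell-1)\pi_\ell-(\ell+1)\pi_{\ell+1}\right]y_{k-1}(\ell).
\end{align*}
Substitute $y_{k-1}(\ell)=\ell B_{k-1}+\Delta_{k-1}(\ell)$. The term in $B_{k-1}$ vanishes, because $\sum_\ell[\ell(\ell-1)\pi_\ell-(\ell+1)\ell\pi_{\ell+1}]$ telescopes to zero. What remains is
\[
\Delta_k=-\gamma\Delta_{k-1}+\gamma\sum_\ell\left[\ell\pi_\ell-(\ell+1)\pi_{\ell+1}\right]\Delta_{k-1}(\ell).
\]
By (\ref{pi}), (\ref{bounds}) and induction,
\begin{equation}
\left|\Delta_k-(-\gamma)^k\Delta_0\right|\leq\frac{2k(1+\eps)}{\ln A}.
\label{alt}
\end{equation}
Summing over odd $k<2K$ and using (\ref{bounds}) again,
\[
\frac{\gamma(1-\gamma^{2K})}{1-\gamma^2}\,\Delta_0\leq\eps+\frac{2K^2(1+\eps)}{\ln A}.
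\]
Together with (\ref{start}), this yields
\begin{equation}
\Phi\leq\frac{1-\gamma}{\gamma(1-\gamma^{2K})}\left(\eps+\frac{2K^2(1+\eps)}{\ln A}\right)+\frac{1+\eps}{A-1}.
\label{Phi}
\end{equation}
The right side depends on neither $D$ nor $R$. It tends to $\eps(1-\gamma)/\gamma$ if we let $A\rightarrow\infty$ and then $K\rightarrow\infty$.

\medskip
\noindent\textit{Step 6. Choosing the problem.} Put $\delta=2/\ln A$. Choose $K$, and then $A$, so large that $\delta\leq1/2$ and that (\ref{Phi}) implies
\begin{equation}
\frac{\Phi+\delta+\eps\delta}{1-\delta}\leq\eps\,\frac{1-\gamma}{\gamma}+\xi.
\label{choice}
\end{equation}

Let $S$ be the set of artists with more than $D/2$ fans, and let $q_S=\sum_{d>D/2}q_d$. Then $|S|\leq2mJq_S/D$. As $u_d\sim d^{-\gamma}/\Gamma(1-\gamma)$, the product $D^{\gamma}q_S$ tends to a positive constant as $D\rightarrow\infty$. In particular, $Dq_S\rightarrow\infty$.

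Call a user \textit{exceptional} if she streams fewer than $Dq_S/2$ members of $S$. In the tree of $(\ast)$, the root streams a binomial $(\ell,q_S)$ number of them. By (\ref{pi}) and Chebyshev's inequality, the fraction of exceptional users converges in probability to at most $1/H+4/(Dq_S)$. This is less than $\delta$ for all $D\geq D_0$, if $D_0$ is large enough. By Markov's inequality, the probability that shared artists receive at most $(\Phi+\delta)m$ stays bounded away from zero. So, for large $m$, some $P\in\Omega$ has this property and has at most $\delta m$ exceptional users.

Delete the exceptional users. By (\ref{loss}), the artists who were shared before the deletion now receive at most $(\Phi+\delta+\eps\delta)m$. Every other streamed artist is private and lies outside $S$. At least $(1-\delta)m$ users remain, so (\ref{choice}) gives (iv). Each remaining user has at least $J-L\geq J/2$ private artists, which gives (i). She devotes at least a share $q_S/(2A^2)$ of her streams to $S$. This and the bound on $|S|$ give (ii) and (iii), for a constant $C$ that depends only on $A$ and $\gamma$. \hfill$\Box$

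\bigskip

We can now prove statement $(b)$. Let $\gamma$ be rational with $0<\gamma<\min\{a-1,1\}$, and let $\xi>0$. Consider the problems given by Lemma \ref{hard} as $D\rightarrow\infty$, with $\eta=D^{-\gamma}/C$. By (i) and (iii), $|S|/n\leq2CD^{-1-\gamma}$. Hence $\eta/(|S|/n)^{1-1/a}$ is at least a positive constant times $D^{1-(1+\gamma)/a}$, which tends to infinity. By (ii), the sequence is $a$-concentrated.

A private artist has audience $1/J$, which is at most $m/n$ because $n\leq mJ$. By (iv), $G_s(R,a)\leq\eps(1-\gamma)/\gamma+\xi$ for every $s\geq1$. Let $\xi\rightarrow0$ and $\gamma\rightarrow\min\{a-1,1\}$. Since $G_s(R,a)\leq1$ in any case, we get $G_s(R,a)\leq\theta$. \hfill$\Box$

\subsection{Proof of Theorem \protect\ref{thr}}

For statement $(a)$, define $\beta$ by $1/\beta=2+\lambda/((\lambda-1)\eps)$, so that $\rho^{\beta}=\lambda/\eta$. Let
\[
b(r)=\left(\min\{\rho,\max\{1,r/\tau\}\}\right)^{\beta}.
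\]
Let $r$, $p$ and $Z$ solve (\ref{boost}). Then $1\leq Z_j\leq\rho^{\beta}$, so $r_i/b(r_i)=\sum_jx_{ij}/Z_j$ lies between $U_i\rho^{-\beta}$ and $U_i$. The function $r/b(r)$ is strictly increasing. Hence streamed minor artists have $r_i\leq\tau$ and $b(r_i)=1$, and established artists have $r_i\geq\rho\tau$ and $b(r_i)=\rho^{\beta}$. Each mainstream user therefore has $Z_j\geq\eta\rho^{\beta}=\lambda$.

Define the rule by $R_i(P)=\sum_jp'_{ij}$, where $p'_{ij}=0$ if $x_{ij}=0$, and otherwise
\[
p'_{ij}=\frac{x_{ij}\left(b(r_i)-\chi_j\right)}{Z_j-\chi_j},\qquad\chi_j=\min\{1,Z_j/\lambda\}.
\]
Each user's payments are nonnegative and add up to 1, so the rule is stable. A mainstream user has $\chi_j=1$ and pays nothing to minor artists, so the threshold axiom holds.

For fraud-proofness, vary the weight of one user $j_0$ as in the proof of Proposition \ref{prop}. The payments $p'_{ij}$ are locally Lipschitz in that weight. Where $Z_j\leq\lambda$, we have $p'_{ij}=(\lambda p_{ij}-x_{ij})/(\lambda-1)$, and (\ref{pdot}) applies. Where $Z_j\geq\lambda$, we have $p'_{ij}=x_{ij}(b(r_i)-1)/(Z_j-1)$, whose derivative has norm at most $2\sum_ix_{ij}b(r_i)|g_i|/(Z_j-1)$. In both cases, almost everywhere,
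\[
\|\dot p'_{\cdot j}\|\leq\frac{2\lambda}{\lambda-1}\sum_ip_{ij}|g_i|.
\]
Apply the last paragraph of that proof to $\sum_{j\neq j_0}p'_{\cdot j}$. By (\ref{V}), the losses are at most $\frac{\lambda}{\lambda-1}\cdot\frac{\beta}{1-2\beta}=\eps$.

\bigskip

For statement $(b)$, choose a rational $\gamma\in(c,1)$ with $\kappa<(1+\gamma)/\gamma$. Since $\gamma>c$, there is $\xi>0$ with $\eps(1-\gamma)/\gamma\leq1-2\xi$. Take $A$, $C$ and $D_0$ from Lemma \ref{hard}. Put
\[
D=\left\lfloor(C\eta)^{-1/\gamma}\right\rfloor,\qquad J=A^2D,\qquad\nu=\lfloor\tau J\rfloor.
\]
Then $D^{-\gamma}/C\geq\eta$. For small $\eta$, we also have $D\geq D_0$ and $\nu\geq\tau J/2$.

Let $R$ be fraud-proof and satisfy null artists and the $(\tau,\rho,\eta)$-threshold axiom. Let $\nu P$ be the problem in which each user of $P$ is replaced by $\nu$ copies, whose names are fixed once and for all. The rule $P\mapsto R(\nu P)/\nu$ is fraud-proof and satisfies null artists. Let $P$ and $S$ be given by Lemma \ref{hard} for this rule. In $\nu P$, the private artists of $P$ outside $S$ have audience $\nu/J\leq\tau$, and $R$ pays them at least $\xi\nu m$.

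Now add, for each member of $S$, $\lceil\rho\tau\rceil$ users who stream only that artist. All members of $S$ become established, and all users become mainstream. The artists just considered remain minor, so they must receive nothing. By (\ref{loss}),
\[
\xi\,\frac{\tau J}{2}\,m\leq\eps\lceil\rho\tau\rceil\,|S|\leq\eps\rho(\tau+1)\,CD^{-1-\gamma}mJ.
\]
Thus $\rho$ is at least a positive constant, independent of $\eta$ and $R$, times $\eta^{-(1+\gamma)/\gamma}$. This exceeds $\eta^{-\kappa}$ for small $\eta$. \hfill$\Box$

\subsection{Proof of Theorem \protect\ref{bribe}}

Construct the rules in Theorems \ref{main}$(a)$ and \ref{thr}$(a)$ with $\eps/2$ in place of $\eps$. They are fraud-proof. Changing a user's streams amounts to deleting her and adding her again, so a coalition gains at most $\eps/2+(1+\eps/2)$. The rules are therefore bribery-proof.

For the converse statements, it suffices to prove Lemma \ref{hard}, with $\eps/2$ in (iv), for rules that are also bribery-proof. The two proofs of $(b)$ then apply as they stand, with $\gamma>c/(2-c)$ in the second, because $P\mapsto R(\nu P)/\nu$ inherits bribery-proofness.

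In the proof of the lemma, average $R$ over all permutations of the $m$ user names. This preserves the axioms on problems whose users come from that set, which are the only problems used. It also preserves $\Phi$, because the law of $P$ is invariant under these permutations. For the purpose of bounding $\Phi$, we may thus assume that $R$ ignores user names.

Let $E^j=R(P)-R(P^{-j})$. Up to names, $P^{-j}$ and $P^{-j'}$ differ in the streams of one user. Bribery-proofness then gives
\[
\|E^j-E^{j'}\|\leq2(1+\eps).
\]
Let $V_j$ consist of the private artists of $j$ and the shared artists within distance $4K$ of $j$. Given $P$, draw $j$ and $j'$ independently and uniformly. Each set $V_j$ has bounded size, each artist lies in boundedly many of them, and $\|E^j\|\leq1+2\eps$. Hence $V_j$ and $V_{j'}$ are disjoint with probability $1-O(1/m)$, and $\mathbb{E}\sum_{i\in V_{j'}}|E^j_i|=O(1/m)$. Restricting the displayed norm to $V_j\cup V_{j'}$, we obtain
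\[
\mathbb{E}\sum_{i\in V_j}|E^j_i|\leq1+\eps+O(1/m).
\]
In the limit, the private artists of $j$ contribute $1-\Phi$ to the left side, and the ends of the walks in $Y_k(j)$ contribute at least $|\Delta_k|$. For regular $j$ these sets of artists are disjoint. So
\[
1-\Phi+\sum_{k=0}^{2K-1}|\Delta_k|\leq1+\eps.
\]
By (\ref{start}) and (\ref{alt}), the sum is at least $\frac{1+\gamma}{1-\gamma}\Phi-\zeta$, where $\zeta$ can be made arbitrarily small by choosing $K$ and then $A$, independently of $D$ and $R$. Therefore
\[
\Phi\leq\frac{\eps+\zeta}{2}\cdot\frac{1-\gamma}{\gamma}.
\]
Using this in place of (\ref{Phi}), Step 6 applied to the original rule completes the proof. \hfill$\Box$

\end{document}
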